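# An Efron–Stein inequality for the expected shortfall process, with limit theorems for dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical expected shortfall, multiplied by its level, as a process in the level. The observations are square-integrable functions of independent innovations, and no density is assumed. For real observations we bound the $L^2$ norm of the uniform error by an Efron–Stein sum, with constant $\pi$. For every array of dependence coefficients, a Gaussian sample mean attains the resulting bound up to the factor $\pi\sqrt2$. For stationary series with summable physical dependence coefficients we deduce a functional central limit theorem in level and portfolio, and consistency of the block bootstrap, provided that the quantiles concerned are unique. We also treat spectral risk measures with infinite support under a weighted summability condition, and long memory under a uniform integrability condition. Two counterexamples show that summability does not make the empirical quantile $\sqrt n$-consistent, and that the functional limit theorem fails under the corresponding projective condition.

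## 1 Introduction

The expected shortfall (ES) at level $\alpha$ averages the quantile function of a profit-and-loss distribution over $(0,\alpha)$. For i.i.d. data with a square-integrable lower tail, Zwingmann and Holzmann (2016) showed that its empirical version is asymptotically normal at rate $\sqrt n$ whenever the distribution function is continuous and strictly increasing at the quantile. The empirical quantile may then converge slowly and have a non-normal limit. They raised three further questions: dependent data, the ES as a process in $\alpha$ with a view to general spectral risk measures, and the bootstrap.

For independent data, limit theory for the process goes back to Goldie (1977). The work on the ES for dependent data that we know of proceeds through the empirical quantile or distribution function. Chen (2008) and Fan et al. (2018) use mixing and density conditions. Dedecker and Merlevède (2022) treat a single level using dependence coefficients of the indicators $1_{X_i\le t}$. Beutner and Zähle (2010) and Krätschmer, Schied and Zähle (2015) start from convergence of a weighted empirical process. For long-memory linear processes, Ho and Hsing (1996) and Csörgő and Kulik (2008) assume smooth innovation distributions.

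The sample mean needs much less. It is asymptotically normal once the $L^2$ physical dependence coefficients of Wu (2005) are summable. The closest general theory under these coefficients is that of Phandoidaen and Richter (2022). It applies to Lipschitz function classes, with an entropy condition tied to a decay rate for the coefficients, such as $k^{-a}$ with $a>1$.

We show that in the worst case the entire ES curve is no harder to estimate than the mean, whatever the dependence coefficients are. Let $X_1,\dots,X_n$ be real, square-integrable functions of independent innovations. Let $\delta_{ij}$ be the $L^2$ change in $X_i$ when innovation $j$ is redrawn. Then

$$\Big\|\sup_{0<\alpha\le1}\alpha\,|\widehat{es}_{n,\alpha}-es_\alpha|\Big\|_2\le\frac{\pi}{n}\Big(\sum_j\Big(\sum_{i=1}^n\delta_{ij}\Big)^2\Big)^{1/2},$$

where $es_\alpha$ refers to the average marginal law. The inequality needs no stationarity, time order, decay rate or smoothness. A local version of it answers the three questions for stationary series under Wu's summability condition, with Gaussian limits wherever quantiles are unique.

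The main tool is the interpolation formula with which Ivanisvili, van Handel and Volberg (2020) solved Enflo's problem in Banach space theory. We use it as a symmetrization inequality for dependent data. The usual martingale decomposition, with its projective bounds, cannot give the same result, as Theorem 7 shows.

Section 2 sets up the estimator, and Section 3 states the inequality and the limit theorems. Section 4 gives the counterexamples and Section 5 concludes. All proofs are in Section 6.

We write $\|\cdot\|_p$ for the $L^p$ norm, $|\cdot|$ for the Euclidean norm and $\Rightarrow$ for weak convergence. The Wasserstein distance $W_1$ of two laws on $\mathbb R$ is the $L^1$ distance of their distribution functions. Constants $C$ may change from line to line and never depend on $n$.

## 2 Estimating the expected shortfall curve

Let $(\varepsilon_j)$ be a countable family of independent random elements, and let $(\varepsilon'_j)$ be an independent copy. For a function $V$ of $(\varepsilon_j)$, let $V^{(j)}$ be its value after $\varepsilon_j$ is replaced by $\varepsilon_j'$. The observations $X_1,\dots,X_n\in\mathbb R^d$ are square-integrable functions of $(\varepsilon_j)$. Their empirical measure is $P_n$, and $P=\mathbb EP_n$.

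A portfolio is a vector $w$ in the closed unit ball $\mathbb B$. Let $F_w$ be the distribution function of $w^\top x$ under $P$, and set

$$G(w,\alpha)=\int_0^\alpha F_w^{-1}(u)\,du=\alpha\,es_\alpha(w),\qquad \Psi(w,t)=\int(t-w^\top x)_+\,dP(x).$$

Replacing $P$ by $P_n$ gives $F_{n,w}$, $G_n$, $\widehat{es}_{n,\alpha}$ and $\Psi_n$. For $d=1$ we take $w=1$ and drop it from the notation.

The set of $\alpha$-quantiles is

$$Q(w,\alpha)=\{t\in[-\infty,\infty]:F_w(t-)\le\alpha\le F_w(t)\}.$$

Put $q_\alpha(w)=F_w^{-1}(\alpha)$ for $0<\alpha<1$, and $q_0=-\infty$, $q_1=\infty$. We call $(w,\alpha)$ a *gap* if $0<\alpha<1$ and $Q(w,\alpha)$ has more than one point. Each $w$ has at most countably many gaps, and none if the support of $F_w$ is an interval.

The following duality is well known (Ogryczak and Ruszczyński, 2002).

**Proposition 1.** *We have $G(w,\alpha)=\sup_{t\in\mathbb R}\{\alpha t-\Psi(w,t)\}$, and the maximizers are the finite points of $Q(w,\alpha)$. Moreover,*

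$$\sup_{0\le\alpha\le1}|G_n-G|(w,\alpha)=\sup_{t\in\mathbb R}|\Psi_n-\Psi|(w,t).\tag{1}$$

In particular, $\widehat{es}_{n,\alpha}$ is the estimator that Zwingmann and Holzmann (2016) obtain by minimizing the scoring functions of Fissler and Ziegel (2016).

## 3 Moment inequality and asymptotic theory

Define

$$\delta_{ij}=\|X_i-X_i^{(j)}\|_2,\qquad\sigma_n^2=\sum_j\Big(\sum_{i=1}^n\delta_{ij}\Big)^2 .$$

The main result is the following inequality.

**Theorem 2.** *a. If $d=1$, then*

$$\Big\|\sup_\alpha|G_n-G|\Big\|_2\le\pi\Big(\sum_j\mathbb E\,W_1\big(P_n,P_n^{(j)}\big)^2\Big)^{1/2}\le\frac{\pi\sigma_n}{n}.$$

*b. For every $d$ we have $\|\sup_{w,\alpha}|G_n-G|\|_2\le C\sqrt d\,\sigma_n/n$, with a universal constant $C$.*

*c. Every nonnegative array $(\delta_{ij})$ with square-summable rows arises from real Gaussian observations for which $\|G_n(1)-G(1)\|_2=\sigma_n/(\sqrt2\,n)$.*

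*Remark.* At a fixed level, the inequality of Efron and Stein (1981) controls only the variance of $G_n(\alpha)$. Part a also controls the bias and the supremum over levels. It applies equally to time series, random fields and panels with common factors.

*Remark.* Suppose that changing $\varepsilon_j$ never moves $P_n$ by more than $c_j$ in $W_1$. Part a and the bounded differences inequality then give a finite-sample band: with probability at least $1-e^{-2x^2}$,

$$\sup_\alpha|G_n-G|\le(\pi+x)\Big(\sum_jc_j^2\Big)^{1/2}.$$

From now on the series is stationary: $X_i=H((\varepsilon_{i-k})_{k\in\mathbb Z})$ with i.i.d. innovations and $\mathbb E|X_0|^2<\infty$. Then $\delta_{ij}=\delta_{i-j}$, where $\delta_k=\|X_k-X_k^{(0)}\|_2$.

**Assumption [D]:** $\Theta=\sum_{k\in\mathbb Z}\delta_k<\infty$.

Under [D] we have $\sigma_n\le\Theta\sqrt n$.

**Example 1.** Let the innovations be real, with mean zero and variance one. For $X_i=\sum_ka_k\varepsilon_{i-k}$ we have $\delta_k=\sqrt2|a_k|$. This includes the autoregression $X_i=aX_{i-1}+\varepsilon_i$ with random signs $\varepsilon_i$. It has no gaps for $1/2\le a<1$. Yet it is not strongly mixing for $a=1/2$ (Andrews, 1984), and its marginal law is singular for $a=(\sqrt5-1)/2$ (Erdős, 1939).

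A GARCH(1,1) series $X_i=s_i\varepsilon_i$ with persistence $\varrho<1$ also satisfies [D], for any innovation law of this kind. Indeed, $\delta_k^2\le\mathbb E|s_k^2-(s_k^{(0)})^2|\le C\varrho^{k-1}$ for $k\ge1$.

Let $\mathcal K=\mathbb B\times[-\infty,\infty]$, with the metric $|w-w'|+|\arctan t-\arctan t'|$. For $\theta=(w,t)$ put $f_\theta(x)=(t-w^\top x)_+-t_+$. This extends continuously to $\mathcal K$, with values $0$ at $t=-\infty$ and $-w^\top x$ at $t=\infty$. Set

$$Z_n(\theta)=\sqrt n\,(P_n-P)f_\theta,$$

which equals $\sqrt n(\Psi_n-\Psi)(w,t)$ for finite $t$.

The circular block bootstrap (Künsch, 1989; Politis and Romano, 1992) draws $\lfloor n/b\rfloor$ blocks of $b$ consecutive indices modulo $n$, with independent uniform starting points. Let $P_n^*$ and $G_n^*$ refer to the resampled data.

**Theorem 3.** *Under [D], $Z_n\Rightarrow Z$ in $C(\mathcal K)$, where $Z$ is centred Gaussian with covariance $\sum_k\operatorname{Cov}(f_\theta(X_0),f_{\theta'}(X_k))$. Further:*

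*a. For every $(w,\alpha)$,*
$$\sqrt n\,(G_n-G)(w,\alpha)\Rightarrow-\min_{t\in Q(w,\alpha)}Z(w,t).$$

*b. If $T\subset\mathbb B\times[0,1]$ is compact and contains no gap, then*
$$\sup_{(w,\alpha)\in T}\big|\sqrt n\,(G_n-G)(w,\alpha)+Z_n(w,q_\alpha(w))\big|=o_P(1).$$
*Hence $\sqrt n(G_n-G)\Rightarrow-Z(w,q_\alpha(w))$ in $\ell^\infty(T)$.*

*c. For such $T$, if $b\to\infty$ and $b/n\to0$, the conditional law of $\sqrt n(G_n^*-G_n)$ converges weakly in probability to the same limit. If $X_i$ depends on $\varepsilon_i$ alone, $b=1$ is also allowed.*

*Remark.* At one level and for i.i.d. data, the asymptotic variance of $\widehat{es}_{n,\alpha}$ is $\operatorname{Var}((q_\alpha-X_0)_+)/\alpha^2$, as in Zwingmann and Holzmann (2016). An atom at the quantile is allowed. At a gap, the limit in part a has positive mean unless $Z(w,\cdot)$ is almost surely constant on $Q(w,\alpha)$. So gaps cannot in general be admitted in part b.

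Now let $d=1$. A probability measure $\mu$ on $(0,1]$ defines the spectral risk measure $\nu_\mu=\int es_\alpha\,d\mu(\alpha)$, with estimator $\widehat\nu_{\mu,n}=\int\widehat{es}_{n,\alpha}\,d\mu(\alpha)$. To allow unbounded risk spectra we weight the lower tail. Fix $\kappa\in[0,1)$.

**Assumption [D$^\kappa$]:** $\sum_k\big\|\int_{X_k}^{X_k^{(0)}}F(s)^{-\kappa}\,ds\big\|_2<\infty$.

This implies [D] and equals it for $\kappa=0$. It holds if $\sum_k\|X_k-X_k^{(0)}\|_p<\infty$ for some $p$ with $\kappa+1/p<1/2$. This follows from Hölder's inequality and $\mathbb P(F(X_0)\le u)\le u$.

**Theorem 4.** *Assume [D$^\kappa$] and $\int\alpha^{\kappa-1}d\mu(\alpha)<\infty$. Then $\nu_\mu$ is finite and*

$$\sqrt n\,(\widehat\nu_{\mu,n}-\nu_\mu)\Rightarrow-\int\min_{t\in Q(\alpha)}Z(t)\,\frac{d\mu(\alpha)}\alpha .$$

*The limit is centred normal if no gap is an atom of $\mu$, and in particular if $\mu$ has no atoms. If there are no gaps, then also*

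$$\sup_{0<\alpha\le1}\alpha^{-\kappa}\big|\sqrt n\,(G_n-G)(\alpha)+Z_n(q_\alpha)\big|=o_P(1).$$

Finally we turn to long memory, again with $d=1$. Let $a_k\ge0$ satisfy $\sum_ka_k^2<\infty$ and $\sum_ka_k=\infty$. Put $s_n^2=\sum_j(\sum_{i=1}^na_{i-j})^2$, so that $s_n^2/n\to\infty$.

**Assumption [L]:** $|X_k-X_k^{(0)}|\le a_kY_k$ for all $k$, where $(Y_k^2)$ is uniformly integrable.

**Theorem 5.** *a. Under [L], the processes $(n/s_n)(\Psi_n-\Psi)$ are tight in $C[-\infty,\infty]$. For every compact $T\subset[0,1]$ without gaps,*

$$\sup_{\alpha\in T}\big|(G_n-G)(\alpha)+(P_n-P)f_{q_\alpha}\big|=o_P(s_n/n).$$

*b. Let $X_i=\sum_ka_k\varepsilon_{i-k}$, where the innovations have mean zero, variance one and an otherwise arbitrary law. Then the sample mean $\bar X_n$ satisfies*

$$\sup_{0<\alpha\le1}\alpha\,|\widehat{es}_{n,\alpha}-es_\alpha-\bar X_n|=o_P(s_n/n),\qquad n\bar X_n/s_n\Rightarrow\mathcal N(0,1).$$

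*Remark.* Part b shows that [D] is sharp. Every nonnegative sequence in $\ell^2\setminus\ell^1$ is the coefficient sequence of a series whose empirical ES fails to be $\sqrt n$-consistent at every level.

## 4 Counterexamples

In this section $d=1$ and the series is causal. That is, $X_i$ is measurable with respect to $\mathcal A_i=\sigma(\varepsilon_l:l\le i)$.

### 4.1 A slow quantile with a uniform marginal

For i.i.d. data, the quantile converges slowly only if $F$ is irregular. Under [D], dependence alone can have this effect.

**Proposition 6.** *There is a series with uniform marginals on $[0,1]$ that satisfies [D], and for which $n^\beta(F_n^{-1}(1/2)-1/2)$ is not tight for any $\beta>1/3$.*

Theorem 3b applies to this series with $T=[0,1]$. So that theorem cannot be obtained from a $\sqrt n$-limit for the quantile. The exponent $1/3$ also appears in the upper bounds of Bobkov and Götze (2010) for empirical distribution functions under Poincaré inequalities.

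### 4.2 The projective condition

For the mean, [D] can be relaxed to the projective condition of Hannan (1973). A version of that condition which is uniform over Lipschitz functions uses the coefficients

$$\tau_k=\big\|W_1\big(\mathcal L(X_k\mid\mathcal A_0),\mathcal L(X_k\mid\mathcal A_{-1})\big)\big\|_2\le\delta_k,\qquad k\ge0 .$$

Their summability suffices for a single level, but not for the process.

**Theorem 7.** *a. If $\sum_k\tau_k<\infty$ and $\alpha\in(0,1)$ is not a gap, then $\sqrt n(G_n-G)(\alpha)=-Z_n(q_\alpha)+o_P(1)$, and this is asymptotically centred normal.*

*b. There is a series with uniform marginals on $[0,1]$ and $\sum_k\tau_k<\infty$ for which $\sqrt n\sup_\alpha|G_n-G|$ is not tight.*

The construction in part b adapts the binary search that prevents sequential learning of thresholds (Littlestone, 1988; Rakhlin, Sridharan and Tewari, 2015).

## 5 Conclusions and discussion

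For real observations with prescribed dependence coefficients, the level-weighted ES curve and the mean have the same worst-case error, up to a universal factor. Under Wu's condition, Gaussian limits and bootstrap inference need only uniqueness of the quantiles. By Proposition 6, the joint limit theorem for quantile and ES does not carry over under [D] alone.

We have not determined the best constant in Theorem 2a, which lies between $1/\sqrt2$ and $\pi$, nor the best dependence on $d$ in Theorem 2b. The proof of Lemma 9 uses only a uniform entropy bound for difference quotients, so it may also be useful for other Lipschitz criterion functions.

## 6 Proofs

### 6.1 Proof of Proposition 1

Since $\Psi(w,t)=\int_0^1(t-F_w^{-1}(u))_+\,du$, we have

$$\gamma(w,\alpha,t):=\Psi(w,t)-\alpha t+G(w,\alpha)=\int_0^\alpha(F_w^{-1}(u)-t)_+\,du+\int_\alpha^1(t-F_w^{-1}(u))_+\,du .$$

This is nonnegative and vanishes exactly for $t\in Q(w,\alpha)$. For $\alpha=0$ it tends to zero as $t\to-\infty$, and for $\alpha=1$ as $t\to\infty$. The first claim follows.

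Every real $t$ is a quantile, so also $\Psi(w,t)=\max_\alpha\{\alpha t-G(w,\alpha)\}$. Both formulas hold for $P_n$ as well, and each gives one inequality in (1). ∎

### 6.2 General auxiliary results

The first lemma and its proof are those of Ivanisvili, van Handel and Volberg (2020), written for general independent variables. For $0<u<1$, let $B_j$ be independent Bernoulli$(u)$ variables, independent of all innovations. Put

$$\xi_j=\frac{B_j-u}{2u(1-u)}.$$

Then $\mathbb E\xi_j=0$ and

$$\int_0^1\|\xi_j\|_2\,du=\int_0^1\frac{du}{2\sqrt{u(1-u)}}=\frac\pi2.\tag{2}$$

**Lemma 8.** *Let $S$ be a square-integrable function of the innovations with values in a finite-dimensional normed space $(E,|\cdot|_E)$. Then*

$$\big\||S-\mathbb ES|_E\big\|_2\le\sup_{J\text{ finite}}\int_0^1\Big\|\,\Big|\sum_{j\in J}\xi_j(S-S^{(j)})\Big|_E\Big\|_2\,du .$$

*Proof.* Fix $J$. For $\beta\in\{0,1\}^J$, let $s(\beta)$ be the value of $S$ when $\varepsilon_j$ is replaced by $\varepsilon_j'$ for all $j$ with $\beta_j=1$. Let $\beta^j$ be $\beta$ with coordinate $j$ flipped. Then

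$$s(\beta)-s(\beta^j)=(2\beta_j-1)\,d_j(\beta),$$

where $d_j$ does not depend on $\beta_j$. Write $\mathbb E_B$ for integration over $B=(B_j)_{j\in J}$. Since $\mathbb E[\xi_j(2B_j-1)]=1$,

$$\frac{d}{du}\mathbb E_Bs(B)=\sum_{j\in J}\mathbb E_Bd_j(B)=\mathbb E_B\sum_{j\in J}\xi_j\big(s(B)-s(B^j)\big).$$

Interchanging $\varepsilon_j$ and $\varepsilon'_j$ preserves the joint law of the innovations. So for each fixed $\beta$, the vector $(s(\beta)-s(\beta^j))_j$ has the law of $(S-S^{(j)})_j$. Integrate over $u$ and apply the inequalities of Minkowski and Jensen. This bounds the $L^2$ norm of $|s(1,\dots,1)-S|_E$ by the integral in the statement.

By conditioning on $(\varepsilon_j)$, the same bound holds with $s(1,\dots,1)$ replaced by $\mathbb E[S\mid\varepsilon_j,j\notin J]$. As $J$ exhausts the index set, this converges to $\mathbb ES$ in $L^2$, by reverse martingale convergence and the zero–one law. ∎

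For real $S$, Lemma 8 and (2) give

$$\|S-\mathbb ES\|_2\le\frac\pi2\Big(\sum_j\mathbb E(S-S^{(j)})^2\Big)^{1/2}.\tag{3}$$

The next lemma is the local maximal inequality.

**Lemma 9.** *Let $\rho:\mathbb R^d\times\mathbb R^d\to[0,\infty]$ be measurable. Let $\mathcal F$ be a family of functions $f(x)=(t-w^\top x)_+$, with $t\in\mathbb R$ and $w\in\mathbb R^d$, such that $|f(x)-f(y)|\le\rho(x,y)$. Let $\mathcal H\subset\mathcal F\cup(\mathcal F-\mathcal F)$ be countable. For $c\in\mathbb R^n$ put*

$$S(h)=\sum_ic_i\big(h(X_i)-\mathbb Eh(X_i)\big),\quad L_j=\sum_i|c_i|\rho(X_i,X_i^{(j)}),\quad\Delta_j=\sup_{h\in\mathcal H}|S(h)-S^{(j)}(h)|,$$

*so that $\Delta_j\le2L_j$. If $\sum_j\mathbb EL_j^2<\infty$, then with a universal constant $C$,*

$$\Big\|\sup_{h\in\mathcal H}|S(h)|\Big\|_2\le C\sqrt d\,\Big(\sum_j\mathbb EL_j^2\Big)^{1/4}\Big(\sum_j\mathbb E\Delta_j^2\Big)^{1/4}.$$

*Proof.* We may assume that $\mathcal H$ is finite and that both classes contain $0$. Put $D_j(h)=S(h)-S^{(j)}(h)$ and apply Lemma 8 in $\ell^\infty(\mathcal H)$. The $\xi_j$ are independent and centred. So, at the cost of a factor 2, we may multiply them by independent random signs $\zeta_j$.

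Condition on everything except these signs, and set

$$A^2=\sum_{j\in J}\xi_j^2L_j^2,\qquad a^2=\sum_{j\in J}\xi_j^2\Delta_j^2 .$$

We may assume $A>0$. The process $h\mapsto\sum_{j\in J}\zeta_j\xi_jD_j(h)$ is sub-Gaussian for the pseudometric

$$e(h,h')^2=\sum_{j\in J}\xi_j^2\big(D_j(h)-D_j(h')\big)^2,$$

and $e(h,0)\le a\le2A$.

On $\{0<\rho<\infty\}$ define $g_h(x,y)=(h(x)-h(y))/\rho(x,y)$. Let $M$ be the probability measure with mass $\xi_j^2L_j|c_i|\rho(X_i,X_i^{(j)})/A^2$ at $(X_i,X_i^{(j)})$. The Cauchy–Schwarz inequality in $i$ gives

$$e(h,h')\le A\,\|g_h-g_{h'}\|_{L^2(M)} .$$

For $f\in\mathcal F$ we have $|g_f|\le1$. The subgraph of $g_f$ is the preimage of $\{(x,y,z):z<f(x)-f(y)\}$ under the fixed map $(x,y,s)\mapsto(x,y,s\rho(x,y))$. That set is a fixed Boolean combination of six half-spaces of $\mathbb R^{2d+1}$. By Sauer's lemma, the subgraphs have VC dimension at most $Cd$.

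A class of functions bounded by one, with subgraph dimension $V$, has $L^2(M)$ covering numbers at most $(2/\eta)^{CV}$ for $0<\eta<1$ and every $M$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Hence the metric entropy of $(\mathcal H,e)$ at radius $\eta$ is at most $CdA/\eta$. Dudley's bound (ibid., Corollary 2.2.5) shows that the conditional $L^2$ norm of the supremum is at most

$$C\int_0^{2a}\sqrt{dA/\eta}\,d\eta\le C\sqrt{d\,aA}.$$

Finally use $\mathbb E[aA]\le\|a\|_2\|A\|_2$, the independence of $\xi$ from the innovations, and (2). ∎

For a stationary series put $\Theta(\rho)=\sum_k\|\rho(X_k,X_k^{(0)})\|_2$. The inequalities of Minkowski and Young give

$$\sum_j\mathbb E\Big(\sum_i|c_i|\rho(X_i,X_i^{(j)})\Big)^2\le|c|^2\,\Theta(\rho)^2.\tag{4}$$

The last auxiliary result is a uniform version of the usual expansion of an optimal value (Shapiro, 1991).

**Lemma 10.** *Let $W\subset\mathbb B$ be compact and $r_n\to\infty$. Let $\tilde P_n$ be random probability measures, each carried by a finite subset of the support of $P$. Assume that $\tilde Z_n(\theta)=r_n(\tilde P_n-P)f_\theta$ is tight in $C(W\times[-\infty,\infty])$. Put*

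$$R_n(w,\alpha)=r_n(\tilde G_n-G)(w,\alpha)+\min_{t\in Q(w,\alpha)}\tilde Z_n(w,t).$$

*Then $R_n=o_P(1)$ at each point of $W\times[0,1]$, and uniformly on each compact subset $T$ without gaps. On $T$ the minimum equals $\tilde Z_n(w,q_\alpha(w))$.*

*Proof.* If $t\in Q(w,0)$, then $f_{w,t}$ is constant on the support of $P$. If $t\in Q(w,1)$, the same is true of $f_{w,t}(x)+w^\top x$. So for $\alpha\in\{0,1\}$, the function $\tilde Z_n(w,\cdot)$ is constant on $Q(w,\alpha)$, and $R_n(w,\alpha)=0$.

For $0<\alpha<1$, let $\tilde t$ be an $\alpha$-quantile of $w^\top x$ under $\tilde P_n$. Proposition 1 gives $R_n\ge0$ and

$$R_n(w,\alpha)+r_n\gamma(w,\alpha,\tilde t)=\min_{t\in Q(w,\alpha)}\tilde Z_n(w,t)-\tilde Z_n(w,\tilde t).\tag{5}$$

By tightness and a subsequence argument, it suffices to treat deterministic $\tilde P_n$ for which $\tilde Z_n\to z$ uniformly. We must then show that $R_n(w_n,\alpha_n)\to0$ along any constant sequence and any sequence in $T$, with $0<\alpha_n<1$.

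Let $t_n$ attain the minimum in (5), and let $\tilde t_n$ be the corresponding $\tilde t$. Passing to a subsequence, assume that $(w_n,\alpha_n,t_n,\tilde t_n)\to(w,\alpha,t,\tilde t)$. By (5), $\gamma(w_n,\alpha_n,\tilde t_n)\to0$, while $\gamma(w_n,\alpha_n,t_n)=0$.

The function $\gamma$ is continuous and satisfies $\gamma(w,\alpha,s)\ge s_+-\alpha s-C$. So a limit $+\infty$ forces $\alpha=1$, and a limit $-\infty$ forces $\alpha=0$. In all cases $t,\tilde t\in Q(w,\alpha)$.

The right side of (5) tends to $z(w,t)-z(w,\tilde t)$. For a constant sequence, this is at most zero because $t$ minimizes $z(w,\cdot)$ on $Q(w,\alpha)$. For a sequence in $T$ it is zero, because either $t=\tilde t$ or $\alpha\in\{0,1\}$. ∎

### 6.3 Proof of Theorem 2

a. By (1) and monotone convergence, it suffices to bound $\Psi_n-\Psi$ on an arbitrary finite set of points $t$. We apply Lemma 8, with

$$D_j(t)=\Psi_n(t)-\Psi_n^{(j)}(t)=\int_{-\infty}^t\big(F_n-F_n^{(j)}\big)(s)\,ds .$$

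Condition on the innovations and put $v_j=W_1(P_n,P_n^{(j)})$. Discard the indices with $v_j=0$. Draw independent points $t_j$ with densities $|F_n-F_n^{(j)}|/v_j$, and let $e_j$ be the sign of $F_n-F_n^{(j)}$ at $t_j$. Then $D_j(t)$ is the expectation of $v_je_j1_{t_j\le t}$.

Given the $t_j$, the process $t\mapsto\sum_{j\in J}\xi_jv_je_j1_{t_j\le t}$ runs through partial sums of independent centred variables. The inequalities of Jensen and Doob therefore give

$$\mathbb E_\xi\sup_t\Big|\sum_{j\in J}\xi_jD_j(t)\Big|^2\le4\sum_{j\in J}v_j^2\,\mathbb E\xi_j^2 .$$

Together with (2), this is the first inequality. The second follows from $v_j\le n^{-1}\sum_i|X_i-X_i^{(j)}|$.

b. Use (1) and Lemma 9 with $\rho(x,y)=|x-y|$ and $c_i=1/n$. Here and below, continuity reduces suprema to countable index sets.

c. Take standard normal innovations and $X_i=2^{-1/2}\sum_j\delta_{ij}\varepsilon_j$. Then $G_n(1)-G(1)=\bar X_n$, which has variance $\sigma_n^2/(2n^2)$. ∎

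### 6.4 Proof of Theorem 3

Let $N=b\lfloor n/b\rfloor$ be the bootstrap sample size, so that $N/n\to1$. Put $Z_n^*(\theta)=\sqrt N(P_n^*-P_n)f_\theta$.

**Step 1** *Tightness of $Z_n$ and $Z_n^*$.*

Both processes have the form $\sum_ic_i(f_\theta(X_i)-Pf_\theta)$. For $Z_n$ we have $|c|=1$. For $Z_n^*$ we have $c_i=(N_i-N/n)/\sqrt N$, where $N_i$ counts how often index $i$ is drawn. These weights sum to zero and are independent of the data. Since $N_i$ is binomial with mean $N/n$, we have $\mathbb E|c|^2\le1$.

Let $\rho_\eta(x,y)$ be the supremum of $|(f_\theta-f_{\theta'})(x)-(f_\theta-f_{\theta'})(y)|$ over $\theta,\theta'$ at distance at most $\eta$. It is at most $2|x-y|$, and it tends to zero with $\eta$ because $\mathcal K$ is compact. By [D] and dominated convergence, $\Theta(\rho_\eta)\to0$.

Apply Lemma 9 given $c$, and use (4) for both $|x-y|$ and $\rho_\eta$. The modulus of continuity of either process then satisfies

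$$\|\operatorname{osc}(\cdot,\eta)\|_2\le C\big(d\,\Theta\,\Theta(\rho_\eta)\big)^{1/2}\tag{6}$$

for all $n$. Both processes vanish at $t=-\infty$, so both are tight.

**Step 2** *Finite-dimensional distributions.*

Let $V_i$ be a centred linear combination of finitely many $f_\theta(X_i)$. Then $\Theta_V=\sum_k\|V_k-V_k^{(0)}\|_2$ is finite. Expanding in martingale differences gives

$$|\operatorname{Cov}(V_0,V_k)|\le\sum_j\|V_0-V_0^{(j)}\|_2\|V_k-V_k^{(j)}\|_2 .$$

So the long-run variance $v^2=\sum_k\operatorname{Cov}(V_0,V_k)$ converges absolutely.

Let $V_i'=\mathbb E[V_i\mid\varepsilon_{i-m},\dots,\varepsilon_{i+m}]$. The $k$-th dependence coefficient of $V-V'$ is at most $2\min(\|V_k-V_k^{(0)}\|_2,\|V_0-V_0'\|_2)$. Hence $\Theta_{V-V'}\to0$ as $m\to\infty$. Truncating and recentring $V'$ affects only $2m+1$ coefficients. So we may take $V'$ bounded, centred and $2m$-dependent, with $\Theta_{V-V'}$ as small as we wish.

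By (3) and Young's inequality,

$$\Big\|\sum_ic_i(V_i-V_i')\Big\|_2\le2\,\Theta_{V-V'}$$

for both choices of weights. The long-run standard deviations differ by at most the same amount. It therefore suffices to prove the central limit theorem and its bootstrap version for $V'$. The first is the classical theorem for finitely dependent variables. With Step 1, this gives $Z_n\Rightarrow Z$.

For the bootstrap, let $U_s$ be $b^{-1/2}$ times the sum of $V'$ over the block starting at $s$. Then $\mathbb EU_s^4\le C$. Apart from at most $b$ blocks that wrap around, $\mathbb EU_s^2$ tends to the long-run variance $v'^2$ of $V'$. In the independent case we may take $m=0$, and this also holds for $b=1$. Blocks whose starting points are at circular distance above $b+2m$ are independent. Since $b/n\to0$, it follows that

$$\frac1n\sum_sU_s=o_P(1),\qquad\frac1n\sum_sU_s^2=v'^2+o_P(1),\qquad\frac1n\sum_sU_s^4=O_P(1).$$

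Lyapunov's theorem, applied given the data to the $\lfloor n/b\rfloor\to\infty$ independent blocks, yields the limit $\mathcal N(0,v'^2)$ in probability.

By (6), $Z_n^*$ is approximated in $L^2$, uniformly in $n$, by its interpolation on a finite net. Hence the conditional law of $Z_n^*$ in $C(\mathcal K)$ converges weakly in probability to that of $Z$.

**Step 3** *Passage to the expected shortfall.*

Parts a and b follow from Lemma 10 with $\tilde P_n=P_n$ and the continuous mapping theorem. For part c, apply Lemma 10 with $r_n=\sqrt N$ to both $P_n^*$ and $P_n$, and subtract. This gives

$$\sqrt N(G_n^*-G_n)(w,\alpha)=-Z_n^*(w,q_\alpha(w))+o_P(1)$$

uniformly on $T$. By Markov's inequality the remainder is also conditionally negligible, in probability. ∎

### 6.5 Proof of Theorem 4

**Step 1** *A weighted bound for $Z_n$.*

For $v>0$ put

$$\Lambda_n(v)=\sup\{u^{-\kappa}|Z_n(t)|:0<u\le v,\ F(t-)\le u\}.$$

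For such $u$ and $t$, the inequality $s<t$ implies $F(s)\le u\le v$. So the increments of $x\mapsto u^{-\kappa}(t-x)_+$ are bounded by

$$\rho_v(x,y)=\Big|\int_x^yF(s)^{-\kappa}1_{F(s)\le v}\,ds\Big| .$$

Lemma 9 and (4) give $\|\Lambda_n(v)\|_2\le C\,\Theta(\rho_v)$. By [D$^\kappa$] this is bounded in $v$. It tends to zero as $v\to0$, by dominated convergence and because $F(X_0)>0$ almost surely.

**Step 2** *A weighted bound for $G_n-G$.*

Fix $\alpha\in(0,1)$ and let $\hat q=F_n^{-1}(\alpha)$. For $l\ge0$ put $t_l=F^{-1}(2^l\alpha)$ if $2^l\alpha<1$, and $t_l=\infty$ otherwise. Then $F(t_l-)\le2^l\alpha$. The function $\alpha t-\Psi_n(t)$ has slope at most $\alpha$, so Proposition 1 yields

$$-Z_n(t_0)\le\sqrt n\,(G_n-G)(\alpha)\le-Z_n(\hat q\wedge t_1)+\sqrt n\,\alpha(\hat q-t_1)_+ .$$

For $l\ge1$ let $\lambda_l$ be the length of $[t_l,t_{l+1})\cap(-\infty,\hat q)$. These lengths sum to $(\hat q-t_1)_+$. On the $l$-th set we have $F-F_n\ge(2^l-1)\alpha$. Integrating over it gives

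$$\sqrt n\,(2^l-1)\alpha\lambda_l\le2(2^{l+1}\alpha)^\kappa\Lambda_n(2^{l+1}\alpha).$$

Also $|Z_n(t)|\le\alpha^\kappa\Lambda_n(\alpha)$ for $t\in Q(\alpha)$. Altogether,

$$\sqrt n\,|G_n-G|(\alpha)+\max_{Q(\alpha)}|Z_n|\le C\alpha^\kappa\sum_{l\ge0}2^{-l(1-\kappa)}\Lambda_n(2^{l+1}\alpha).\tag{7}$$

The bound is immediate for $\alpha=1$.

**Step 3** *Integration over the level.*

The right side of (7) has $L^2$ norm at most $C\alpha^\kappa$, and this is integrable for $d\mu(\alpha)/\alpha$. Since $\widehat\nu_{\mu,n}$ is finite, so is $\nu_\mu$.

The remainder $R_n(\alpha)$ of Lemma 10 tends to zero in probability and satisfies $\|R_n(\alpha)\|_2\le C\alpha^\kappa$. So $\mathbb E|R_n(\alpha)|\to0$, and dominated convergence gives $\mathbb E\int|R_n(\alpha)|\,d\mu(\alpha)/\alpha\to0$.

It remains to treat $\int\min_{Q(\alpha)}Z_n\,d\mu(\alpha)/\alpha$. The part over $[v,1]$ converges by the continuous mapping theorem. The part over $(0,v)$ has $L^1$ norm at most $C\int_{(0,v)}\alpha^{\kappa-1}d\mu$, and by Fatou's lemma the same holds with $Z$ in place of $Z_n$. Letting $v\to0$ proves the limit.

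If $\mu$ charges none of the countably many gaps, the limit is linear in $Z$ and hence centred normal. The last claim follows from Theorem 3b on $[v,1]$, and from (7) and Step 1 on $(0,v)$. ∎

### 6.6 Proof of Theorem 5

**Step 1** *Most of the variance comes from diffuse weights.*

Put $A_j=\sum_{i=1}^na_{i-j}$, discard the indices with $A_j=0$, and let $p_j$ be the probability vector with entries $p_{ij}=a_{i-j}/A_j$. Then $s_n^2=\sum_jA_j^2$, while

$$\sum_jA_j^2|p_j|^2=n\sum_ka_k^2=o(s_n^2).$$

Therefore, for every $\eta'>0$,

$$\sum_{j:\,|p_j|>\eta'}A_j^2=o(s_n^2).\tag{8}$$

For a Borel set $B$, the covariances $r_B(h)=\operatorname{Cov}(1_B(X_0),1_B(X_h))$ tend to zero, as they do for any square-integrable function of an i.i.d. sequence. For a probability vector $p$ and any $m$, the variance of $\sum_ip_i1_B(X_i)$ is at most $(2m+1)|p|^2+\sup_{|h|>m}|r_B(h)|$. Thus

$$\sum_ip_i1_B(X_i)\to P(B)\quad\text{in probability as }|p|\to0.\tag{9}$$

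**Step 2** *Proof of part a.*

Let $Y_{ij}$ be the version of $Y_{i-j}$ shifted by $j$, and put $V_j^2=\sum_ip_{ij}Y_{ij}^2$. These convex combinations are uniformly integrable. In Lemma 9 take $c_i=1$ and $\rho(x,y)=|x-y|$, so that $L_j\le A_jV_j$.

Fix $\zeta\in(0,1)$. Choose finitely many points that cut $\mathbb R$ into open intervals of $P$-mass at most $\zeta$. Let $\mathcal B$ be the finite family of unions of two adjacent such intervals. We claim that for small $\eta$, each interval $I$ of arctan-length at most $\eta$ has a set $B\in\mathcal B$ with

$$\operatorname{length}(I\cap[x,y])\le(y-x)\big(\zeta+1_B(x)+1_B(y)\big)\qquad\text{for all }x<y.\tag{10}$$

This is clear if $I$ lies in one of the two unbounded intervals. Otherwise the Euclidean length $\lambda$ of $I$ is small, and its $\lambda/\zeta$-neighbourhood contains at most one cut point. The rest of that neighbourhood lies in some $B\in\mathcal B$. If the left side of (10) exceeds $\zeta(y-x)$, then $x$ and $y$ both lie in the neighbourhood. They are distinct, so one of them is in $B$. This proves the claim.

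For $I=[s,t]$, the left side of (10) is the absolute increment of $f_t-f_s$ between $x$ and $y$. Let $\mathcal H$ consist of these differences, up to additive constants. By the Cauchy–Schwarz inequality,

$$\Delta_j\le A_jV_j\Big(\zeta+\max_{B\in\mathcal B}\Big(\sum_ip_{ij}1_B(X_i)\Big)^{1/2}+\max_{B\in\mathcal B}\Big(\sum_ip_{ij}1_B(X_i^{(j)})\Big)^{1/2}\Big).$$

The sequence $(X_i^{(j)})_i$ has the law of $(X_i)_i$. By (9) and uniform integrability, $\mathbb E\Delta_j^2\le C\zeta A_j^2$ once $|p_j|$ is small enough, with $C$ independent of $\zeta$. For all $j$ we have $\mathbb E\Delta_j^2\le CA_j^2$. So (8) and Lemma 9 give

$$\limsup_n\big\|\operatorname{osc}\big((n/s_n)(\Psi_n-\Psi),\eta\big)\big\|_2\le C\zeta^{1/4}.$$

This proves tightness, and Lemma 10 gives the expansion.

**Step 3** *Proof of part b.*

Assumption [L] holds with $Y_k=|\varepsilon_0-\varepsilon_0'|$. A convergent series of independent variables has a continuous law if the product of the largest atom sizes of its terms is zero (Lévy, 1931). Hence $F$ is continuous.

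The support of $F$ is $\mathbb R$. To see this, take a negative and a positive support point of $\varepsilon_0$. Since $a_k\to0$ and $\sum_ka_k=\infty$, a greedy choice between these two values makes the partial sums converge to any given $x$. Finitely many innovations are close to the chosen values with positive probability, and the independent remainder is small in $L^2$. Thus there are no gaps.

Fix $t$ and put $S=\sum_{i=1}^n\big((t-X_i)_++F(t)X_i\big)$. The summand has derivative $F(t)-1_{x<t}$. With $e_j=|\varepsilon_j-\varepsilon_j'|$ we obtain

$$|S-S^{(j)}|\le A_je_j\Big(\Big|\sum_ip_{ij}1_{X_i<t}-F(t)\Big|+\sum_ip_{ij}1_{|X_i-t|\le a_{i-j}e_j}\Big).$$

The bracket is at most 2, and it tends to zero in probability as $|p_j|\to0$. For its first term this is (9). For the second, note that $\mathbb P(|X_k-t|\le a_ke_0)\to0$ as $|k|\to\infty$. By (3) and (8), $\|S-\mathbb ES\|_2=o(s_n)$.

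Together with tightness and the continuity of $F$, this gives

$$\sup_t|\Psi_n(t)-\Psi(t)+F(t)\bar X_n|=o_P(s_n/n).$$

Since $F(q_\alpha)=\alpha$, the expansion follows from part a with $T=[0,1]$. Finally, $s_n^2=\operatorname{Var}(n\bar X_n)$. Standardized partial sums of a linear process with i.i.d. square-integrable innovations are asymptotically normal whenever their variance diverges (Ibragimov and Linnik, 1971, Theorem 18.6.5). ∎

### 6.7 Proofs of Proposition 6 and Theorem 7

Both counterexamples use one construction. The innovation $\varepsilon_i$ consists of a uniform variable $U_i$ and, for each scale $r\ge1$, a Bernoulli$(p_r)$ variable $b_i^r$ and a random sign $\zeta_i^r$. All of these are independent.

Let $h_{u,\lambda}$ equal $1$ on $[u-\lambda/2,u)$, equal $-1$ on $[u,u+\lambda/2)$, and vanish elsewhere. From the variables of scale $r$ up to time $i$ we will define a centred random function $V_i^r$ on $[0,1]$, equal to $0$ or to some $\pm h_{u,\lambda}$. Let $\Phi_i$ be the distribution function with density

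$$1+\sum_{r\ge1}2^{-r-1}V_i^r\in[1/2,3/2]$$

on $[0,1]$, and set $X_i=\Phi_i^{-1}(U_i)$. The marginals are uniform. Given all the $V_i^r$, the $X_i$ are independent.

*Proof of Proposition 6.* Take $\lambda_r=2^{-r^2}$ and $p_r=\lambda_r^3$. Let $V_i^r=\zeta^r_sh_{1/2,\lambda_r}$, where $s$ is the last time $s\le i$ with $b_s^r=1$.

For $k\ge1$, the lower bound on the densities gives

$$|X_k-X_k^{(0)}|\le2\,|\Phi_k-\Phi_k^{(0)}|(X_k).$$

The primitive of $h_{1/2,\lambda}$ has $L^2[0,1]$ norm at most $\lambda^{3/2}$. Redrawing $\varepsilon_0$ changes $V_k^r$ with probability at most $2p_r(1-p_r)^k$. Hence

$$\Theta\le1+C\sum_r2^{-r}\lambda_r^{3/2}p_r^{1/2}\sum_{k\ge1}(1-p_r)^{k/2}\le1+C\sum_r2^{-r}<\infty .$$

Now let $n=1/p_r$ and $\bar\Phi=n^{-1}\sum_{i\le n}\Phi_i$. With probability at least $1/(2e)$, the sign at scale $r$ is $+1$ at all times $1,\dots,n$. The total contribution of the other scales to $\bar\Phi(1/2)$ is symmetric and independent of this event. So with probability at least $1/(4e)$ we have $\bar\Phi(1/2)\ge1/2+2x$, where $x=2^{-r-3}\lambda_r$.

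On that event $\bar\Phi(1/2-x)\ge1/2+x/2$. Since $x=n^{-1/3-o(1)}$ as $r\to\infty$, Chebyshev's inequality gives $F_n(1/2-x)\ge1/2$ with conditional probability tending to one. Then $F_n^{-1}(1/2)\le1/2-x$, which proves the claim. ∎

*Proof of Theorem 7a.* We use the theorem of Hannan (1973); see also Wu (2005). Let $(Y_i)$ be a centred, square-integrable causal series with

$$\pi_Y=\sum_{k\ge0}\big\|\mathbb E[Y_k\mid\mathcal A_0]-\mathbb E[Y_k\mid\mathcal A_{-1}]\big\|_2<\infty .$$

Then $n^{-1/2}\sum_{i\le n}Y_i$ has $L^2$ norm at most $\pi_Y$ and is asymptotically centred normal.

Write $q=q_\alpha$. The theorem shows that $Z_n(q)$ is asymptotically normal. It also gives

$$\sup_n\|Z_n(t)-Z_n(q)\|_2\le\sum_k\min(\tau_k,|t-q|)\to0\qquad(t\to q).$$

The function $\varphi_n(t)=\sqrt n\,\gamma(\alpha,t)+Z_n(t)-Z_n(q)$ is convex and vanishes at $q$. Its minimum is $-\sqrt n(G_n-G)(\alpha)-Z_n(q)$.

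Fix $\eta>0$ and choose $t_n^-<q<t_n^+$ with $\gamma(\alpha,t_n^\pm)=\eta/\sqrt n$. Since $\alpha$ is not a gap, $t_n^\pm\to q$. With probability tending to one,

$$0<\varphi_n(t_n^\pm)\le2\eta,\qquad\varphi_n\big((q+t_n^\pm)/2\big)\ge-\eta .$$

Convexity then gives $\varphi_n>0$ outside $[t_n^-,t_n^+]$. Reflecting about the two midpoints gives $\varphi_n\ge-4\eta$ inside. Hence $\min\varphi_n=o_P(1)$. ∎

*Proof of Theorem 7b.* We describe scale $r$ and omit the index $r$. Put

$$m=16^r,\qquad\lambda=3^{-m},\qquad a=\lambda^2/4,\qquad K=a^{-2},\qquad p=1/(mK).$$

An *epoch* starts at each time $s$ with $b_s=1$. It consists of $m$ consecutive blocks of $K$ time points, and it is aborted if another epoch starts. The sign of a block is the value of $\zeta$ at its first time point.

The first block of an epoch has the search interval $[0,1]$. After a block with sign $+1$ we pass to the right third of its interval, and after sign $-1$ to the left third. During a block, $V_i$ is its sign times $h_{u,\lambda}$, where $u$ is the midpoint of its search interval. Outside epochs, $V_i=0$.

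**Step 1** *The projective condition.*

Measure functions by the $L^1$ norm of their primitive, so that $h_{u,\lambda}$ has norm $a$. A block that begins after time $0$ has a fresh sign and contributes nothing to $\mathbb E[V_k\mid\mathcal A_0]$. Hence, for $k\ge0$,

$$\mathbb E[V_k\mid\mathcal A_0]=(1-p)^k\,V_0\,1\{\text{the block running at time }0\text{ is scheduled to contain }k\}.$$

The analogous formula holds for $\mathcal A_{-1}$, and both expressions vanish for $k\ge K$.

If no block begins at time $0$, the two expressions differ by at most $ap$ in norm. Otherwise they differ by at most $2a$, and this case has probability at most $mp=1/K$. The $L^2$ norms of the differences therefore sum to at most

$$K\big(ap+2aK^{-1/2}\big)\le3a\sqrt K=3.\tag{11}$$

Adding the scales gives $\sum_k\tau_k\le1+3\sum_r2^{-r-1}<\infty$.

**Step 2** *Failure of tightness.*

Let $n=2mK$. Consider the event that exactly one epoch starts in $(-mK,2mK]$, that it starts in $[1,mK]$, and that at least half of its signs are $+1$. Its probability is at least $(1-p)^{3/p}/2$, which tends to $e^{-3}/2$.

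On this event, let $t$ be the midpoint of the interval reached after the last block. The functions $h_{u,\lambda}$ of the blocks with sign $+1$ are supported to the left of $t$, and the others to the right. Now $\int(t-x)_+h_{u,\lambda}(x)\,dx$ equals $a$ in the first case and $0$ in the second. So scale $r$ contributes at least

$$2^{-r-1}\,\frac{Ka\,m/2}{\sqrt{2mK}}=\frac{2^{r-1}}{\sqrt8}$$

to $Z_n(t)$. Off the event, put $t=0$.

The point $t$ is independent of the other scales. By (11) and Hannan's bound, their total contribution to $Z_n(t)$ has $L^2$ norm at most $3/2$. The remaining part of $Z_n(t)$ is a normalized sum of conditionally independent, centred, bounded variables, and has $L^2$ norm at most $1$.

Letting $r\to\infty$ shows that $\sup_t|Z_n(t)|$ is not tight. By (1), neither is $\sqrt n\sup_\alpha|G_n-G|$. ∎
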